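# Lower bounds for the approximation of the matrix exponential by short products of exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product of exponentials $\exp(\alpha_\nu(B)V_\nu)$, with fixed $V_\nu$ in a $d$-dimensional Lie algebra, can approximate $\exp B$ without leaving the Lie group. Splitting methods have trivial coefficients $\alpha_\nu$, but lengthen as the order grows. The methods of Celledoni and Iserles keep the length at $d$, or $2d-1$ with time symmetry, but spend $O(n^3)$ operations on the coefficients. Their paper leaves open whether this cost is optimal and whether another ordering of the basis would reduce it.

We prove that in $\mathfrak{so}(n)$ and $\mathfrak{sl}(n)$, for every basis and ordering, a straight-line program for the coefficients of their second-order or time-symmetric fourth-order method needs $\Omega(n^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. In $\mathfrak{so}(n)$ this exponent is attained. We then consider products of plane rotations that never mix coordinates which $B$ leaves disconnected. For orders 2, 3 and 4 the same bound persists up to $(2-\varepsilon)d$, $(4-\varepsilon)d$ and $(6-\varepsilon)d$ rotations respectively. These thresholds are sharp, since known splittings of lengths at most $2d$, $4d$ and $6d$ have linear coefficients.

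## 1 Introduction

Lie-group integrators require approximants of the exponential that map a Lie algebra $\mathfrak g$ into its group. Products of exponentials of fixed elements of $\mathfrak g$ have this property automatically. In $\mathfrak{so}(n)$, of dimension $d=\frac12n(n-1)$, the factors can be plane rotations. A product of $O(d)$ rotations acts on a vector in $O(n^2)$ flops once its angles are known.

There are two ways to raise the order of such a product. The first is to add factors. The Strang splitting has order 2 and $2d-1$ factors, and the composition of Yoshida (1990) has order 4 and about $6d$ factors. Sornborger and Stewart (1999) studied products of complete forward and backward sweeps with constant weights. They showed that the shortest one of order 3 has four sweeps, and a numerical search found none of order 4 with fewer than six. For recent work on high orders see Murota, Dai and Koczor (2026).

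The second way, due to Celledoni and Iserles (1999), is to keep the factors and correct the coefficients, by expanding $\exp B$ in *canonical coordinates of the second kind*. Their time-symmetric method has order 4 with only $2d-1$ rotations. It needs the cubic term of the Baker–Campbell–Hausdorff (BCH) formula, which they evaluate in $7\frac12n^3$ operations. At the end of their Section 4 they raise the questions of whether this computation is optimal and whether other orderings do better. Related algorithms of cubic cost appear in (Celledoni and Iserles 2000, Owren and Marthinsen 2001, Iserles and Zanna 2005). We know of no earlier lower bound on the cost of the coefficients.

In this paper we show that shortening the product costs a matrix multiplication. Section 3 proves a bound of $\Omega(n^\omega)$ for every second-order product of at most $(\frac32-\varepsilon)d$ exponentials of arbitrary fixed elements of $\mathfrak{so}(n)$ or $\mathfrak{sl}(n)$. Section 4 proves it for the time-symmetric method in any ordered basis, and evaluates the cubic term in $\mathfrak{so}(n)$ in $n^{\omega+o(1)}$ flops. Thus the cubic cost can be improved to the exponent $\omega$, and no basis or ordering improves it further.

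Our main result, in Section 5, concerns the range between the two techniques. One might hope to reach order 4 with, say, $5d$ rotations and a few cheap corrections. Assume that no rotation mixes coordinates lying in different components of the graph of $B$. We show that the angles then cost $\Omega(n^\omega)$ for every length up to $(6-\varepsilon)d$, however the rotations are arranged. The corresponding thresholds for orders 2 and 3 are $2d$ and $4d$. For a general order $p$ the threshold is at least $\frac18p(p+2)d$.

All these bounds are asymptotic, and we do not determine the best constant in front of $n^3$ for conventional algorithms. It is known that $\omega\ge2$, and $\omega\le\frac94$ has been announced (OpenAI 2026). Our bounds are superquadratic unless $\omega=2$. Since they count only nonlinear operations, they exclude short splittings whatever the value of $\omega$.

## 2 Counting operations

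Let $\mathfrak g$ be $\mathfrak{so}(n)$ or $\mathfrak{sl}(n)$, with dimension $d$ and complexification $\mathfrak g_{\mathbb C}$. We absorb the step size into $B$ and consider

$$F(B)=\exp(\alpha_1(B)V_1)\cdots\exp(\alpha_N(B)V_N).\tag{2.1}$$

The $V_\nu\in\mathfrak g$ do not depend on $B$. The functions $\alpha_\nu$ are analytic near $0$ and vanish at $0$. The approximant has *order* $p$ if $F(B)=\exp B+O(\|B\|^{p+1})$. We write $\alpha^{[q]}$ for the homogeneous part of $\alpha$ of degree $q$.

A *straight-line program* starts from constants and the entries of $B$. A linear step forms a linear combination of earlier results with constant coefficients. A nonlinear step applies to two earlier results any function that is analytic at the values they take when $B=0$. This covers products, and also quotients, roots and trigonometric functions away from their singularities. Let $\operatorname{cost}F$ be the least number of nonlinear steps in a program for $\alpha_1,\dots,\alpha_N$. Linear steps, including changes of basis, are free.

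The *rank* of a bilinear map of $(X,Y)$ is the least number of products $\ell(X)\ell'(Y)$ of complex linear forms whose span contains all its components. Its *border rank* is the least $R$ such that it is a limit of maps of rank at most $R$. Neither increases when linear maps are applied to the arguments or to the value. Multiplication of $m\times m$ matrices has border rank at least $m^\omega$, and can be performed in $O(m^\tau)$ flops for every $\tau>\omega$ (Bini 1980; Bürgisser, Clausen and Shokrollahi 1997, Chapter 15).

The first lemma is a standard argument of Strassen (1973).

**Lemma 1.** *Fix $Z\in\mathfrak g_{\mathbb C}$ and let $X,Y$ range over subspaces of $\mathfrak g_{\mathbb C}$. Suppose that each component of a bilinear map is a linear combination of the parts bilinear in $(X,Y)$ of the polynomials $\alpha_\nu^{[q]}(Z+X+Y)$, $q\le r$. Then its rank is at most $C_r\operatorname{cost}F$, where $C_r$ depends only on $r$.*

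*Proof.* Replace every nonlinear step by its Taylor polynomial of degree $r$, and carry the homogeneous parts of degree at most $r$ separately. This computes the $\alpha_\nu^{[q]}$ with linear steps and $O_r(\operatorname{cost}F)$ multiplications. Now substitute $Z+X+Y$. The bilinear part of a product $uv$ is a linear combination of the bilinear parts of $u$ and $v$, plus two products of linear forms. ∎

We shall also pass to limits under diagonal scalings, a familiar device for border rank (Landsberg and Michałek 2017). Suppose that each coordinate of a vector space is scaled by a power of $\epsilon$. Using a basis in echelon form, one sees that any subspace tends, as $\epsilon\to0$, to a subspace of the same dimension spanned by eigenvectors of the scaling. The border rank of a fixed bilinear map, restricted to a pair of subspaces, cannot increase in such a limit.

Part (a) below is the projection argument for partial matrix multiplication of Schönhage (1981).

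**Lemma 2.** *(a) Let $U_k,W_k\subseteq\mathbb C^n$ be subspaces, both of dimension at least $m$ for at least $m$ values of $k$. Then the map $\sum_kx_ky_k^{T}$, with $x_k\in U_k$ and $y_k\in W_k$, has border rank at least $m^\omega$.*

*(b) Let $U$ and $\mathcal Z$ be spaces of $m\times m$ matrices with $\operatorname{codim}U\le m^2/8$ and $\dim\mathcal Z\le m^2/8$. If $\Delta$ is bilinear and $XY-\Delta(X,Y)\in\mathcal Z$ for all $X\in U$ and all $Y$, then $\Delta$ has rank at least $(m/2)^\omega$.*

*Proof.* (a) Keep $m$ such values of $k$. A generic $m\times n$ matrix $P$ maps each of the corresponding subspaces onto $\mathbb C^m$. Then $\sum_k(Px_k)(Py_k)^T$ is a general $m\times m$ matrix product.

(b) Let $\mathcal Z^\perp$ be the annihilator of $\mathcal Z$ under the trace form. For $T\in\mathcal Z^\perp$ and $X\in U$ we have $\operatorname{tr}(TXY)=\operatorname{tr}(T\Delta(X,Y))$. Hence the map $(T,X)\mapsto TX$ on $\mathcal Z^\perp\times U$ has rank at most that of $\Delta$.

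Put $D=\operatorname{diag}(\epsilon,\dots,\epsilon^m)$, so that $TX=(TD^{-1})(DX)$. The limit of $\mathcal Z^\perp D^{-1}$ is a direct sum of subspaces of the individual columns, and the limit of $DU$ is a direct sum of subspaces of the individual rows. In each limit at most $m/4$ summands have dimension below $m/2$. Now apply (a). ∎

## 3 Changing the basis

The scalings above allow us to replace an arbitrary basis by root vectors. Put $i'=n+1-i$. In $\mathfrak{sl}(n,\mathbb C)$ let $R_{ij}=e_ie_j^T$ for $i\ne j$. We realize $\mathfrak{so}(n,\mathbb C)$ as the span of the matrices $e_ie_j^T-e_{j'}e_{i'}^T$, and denote these by $R_{ij}$ when $j\ne i,i'$.

In either case a generic diagonal one-parameter subgroup acts by automorphisms, with distinct nonzero weights on the root spaces. Under this action a subspace $U$ tends to a subspace $U_0$ spanned by root vectors and diagonal matrices. The *support* of $U_0$ is the set of positions $(i,j)$ with $R_{ij}\in U_0$. If $\dim U=\vartheta d$, the support has $\vartheta n^2+O(n)$ elements.

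**Lemma 3.** *For every $\gamma>0$ there is $c>0$ with the following properties for large $n$ and subspaces $U,W\subseteq\mathfrak g_{\mathbb C}$.*

*(a) If at least $\gamma n^3$ triples $(i,k,l)$ satisfy $R_{ik}\in U$ and $R_{kl}\in W$, then the commutator on $U\times W$ has border rank at least $cn^\omega$.*

*(b) If at least $\gamma n^4$ quadruples $(i,k,l,j)$ satisfy $R_{ik},R_{kl}\in U$ and $R_{lj}\in W$, then for some $Z\in W$ the map*
$$\tau_Z(X,Y)=[X,[Y,Z]]+[Y,[X,Z]]$$
*on $U\times U$ has border rank at least $cn^\omega$.*

*Proof.* Let $m=\lfloor n/8\rfloor$. Choose uniformly at random sets $I_0,\dots,I_3$ of size $m$ such that the eight sets $I_a,I_a'$ are disjoint, and a bijection $l\mapsto j(l)$ from $I_2$ to $I_3$. By averaging, for some choice at least $\gamma m^3/2$ triples $(i,k,l)\in I_0\times I_1\times I_2$ satisfy the hypothesis, with $j=j(l)$ in case (b).

If $i,k,l,j$ lie in $I_a,I_b,I_e,I_f$ respectively, with $a<b\le e<f$, then $[R_{ik},R_{lj}]=\delta_{kl}R_{ij}$. Let $X=\sum x_{ik}R_{ik}$ and $Y=\sum y_{kl}R_{kl}$, summed over the pairs that occur in our triples. Then
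$$[X,Y]=\sum x_{ik}y_{kl}R_{il}.$$
In case (b) let $Z$ be the sum of those $R_{l,j(l)}$ that lie in $W$. Then $[X,Z]=0$ and $\tau_Z(X,Y)=\sum x_{ik}y_{kl}R_{i,j(l)}$.

Both maps have the form in Lemma 2(a), with $\sum_k\dim U_k\dim W_k\ge\gamma m^3/2$. So both dimensions are at least $\gamma m/4$ for at least $\gamma m/4$ values of $k$. ∎

**Theorem 4.** *For every $\varepsilon\in(0,\frac12]$ there is $c>0$ such that, for large $n$, every approximant (2.1) of order at least 2 with $N\le(\frac32-\varepsilon)d$ satisfies $\operatorname{cost}F\ge cn^\omega$.*

*Proof.* Write $\ell_\nu=\alpha_\nu^{[1]}$. The BCH formula gives the order conditions
$$\sum_\nu\ell_\nu(B)V_\nu=B,\qquad \sum_\nu\alpha_\nu^{[2]}(B)V_\nu=-\tfrac12\sum_{\mu<\nu}\ell_\mu(B)\ell_\nu(B)[V_\mu,V_\nu].$$
Let $U\subseteq\mathfrak g_{\mathbb C}$ be the common kernel of the $\ell_\nu$ with $\nu>N/2$, and $W$ that of the remaining forms. Both have dimension at least $(\frac14+\frac\varepsilon2)d-1$. For $B=X+Y$ with $X\in U$ and $Y\in W$, the bilinear part of the second condition is $-\frac12[X,Y]$. By Lemma 1 the commutator on $U\times W$ has rank $O(\operatorname{cost}F)$. The same bound holds for its border rank on the limits $U_0\times W_0$.

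Call a row or column of a support *full* if it contains at least $\varepsilon n/8$ positions. Let $U_0$ have $r_U$ full rows and $c_U$ full columns. Its support has at most $r_Uc_U+\varepsilon n^2/4$ elements, so for large $n$
$$r_U+c_U\ge2\sqrt{r_Uc_U}\ge(1+\varepsilon/3)n.$$
The same holds for $W_0$. After exchanging $U$ and $W$ if necessary, $c_U+r_W\ge(1+\varepsilon/3)n$. Hence for at least $\varepsilon n/3$ indices $k$, column $k$ of $U_0$ and row $k$ of $W_0$ are both full. Lemma 3(a) applies with $\gamma=\varepsilon^3/192$. ∎

The case $N=d$ covers coordinates of the second kind in every ordered basis.

**The lexicographic ordering.** In $\mathfrak{so}(n)$ let $F_{i,j}=e_ie_j^T-e_je_i^T$, $i<j$, in lexicographic order. The plane $\{i,k\}$ precedes the plane $\{k,j\}$ exactly when $i<j$. Comparing quadratic terms shows that order 2 is attained by
$$\alpha_{i,j}(B)=b_{ij}-\tfrac12(B^2)_{ij}.\tag{3.1}$$
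One matrix multiplication suffices, so the exponent in Theorem 4 is sharp in $\mathfrak{so}(n)$.

## 4 Time-symmetric approximants

Given an ordered basis $V_1,\dots,V_d$, the time-symmetric approximants have the form
$$F(B)=e^{\alpha_dV_d/2}\cdots e^{\alpha_2V_2/2}\,e^{\alpha_1V_1}\,e^{\alpha_2V_2/2}\cdots e^{\alpha_dV_d/2}.\tag{4.1}$$
They are too long for Theorem 4, and indeed they attain order 2 with linear coefficients.

Write $B=\sum C_l$, where $C_l$ is a multiple of $V_l$, and put $C_{<l}=C_1+\dots+C_{l-1}$. By Lemma 1 of Celledoni and Iserles (1999), the choice $\alpha_lV_l=C_l$ gives $\log F(B)=B+Q(B)+O(\|B\|^5)$, where
$$Q(B)=\tfrac1{12}\sum_{l=2}^d\,[C_{<l}+\tfrac12C_l,[C_{<l},C_l]].\tag{4.2}$$
This is their term $Q^2$. It follows that (4.1) has order at least 3 exactly when
$$\sum_l\alpha_l(B)V_l=B-Q(B)+O(\|B\|^4).\tag{4.3}$$
If the remainder is omitted, the coefficients are odd and the order is 4.

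**Theorem 5.** *There is $c>0$ such that, for large $n$ and every ordered basis of $\mathfrak{so}(n)$ or $\mathfrak{sl}(n)$, every approximant (4.1) of order at least 3 satisfies $\operatorname{cost}F\ge cn^\omega$. For the lexicographic basis of $\mathfrak{so}(n)$, coefficients of order 4 can be computed in $n^{\omega+o(1)}$ flops.*

*Proof.* Let $W$ be the complex span of the last $\lfloor d/8\rfloor$ basis elements and $U$ that of the others. By (4.2), for $X\in U$ and $Z\in W$ the part of $Q(X+Z)$ linear in $Z$ is $\frac1{12}[X,[X,Z]]$. So (4.3) and Lemma 1 show that $\tau_Z$ has rank $O(\operatorname{cost}F)$ on $U\times U$ for every $Z\in W$. In the limit, the same bound holds for the border rank of $\tau_Z$ on $U_0\times U_0$ for every $Z\in W_0$.

Call a row or column *thin* if it contains fewer than $n/2$ positions of the support of $U_0$. This support omits $n^2/8+O(n)$ positions. Hence there are at most $n/4+O(1)$ thin rows, and the same bound holds for thin columns.

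The support of $W_0$ has $n^2/8+O(n)$ positions $(l,j)$, and at most $n^2/16+O(n)$ of them have both column $l$ and row $j$ thin. After applying the automorphism $X\mapsto-X^T$ if necessary, column $l$ is not thin for at least $n^2/32-O(n)$ of them. For each such position there are at least $n/4-O(1)$ indices $k$ such that $R_{kl}\in U_0$ and column $k$ is not thin. For each such $k$ there are at least $n/2$ indices $i$ with $R_{ik}\in U_0$. Lemma 3(b) gives the lower bound.

For the upper bound, note that $Q(B)+B^3/6$ is the cubic part of the Strang splitting. There the coefficient of a word $C_aC_bC_c$ depends only on how $a$ compares with $b$ and how $b$ compares with $c$. In the lexicographic basis, therefore,
$$Q(B)_{ij}=\sum_{k,l}q\big(\operatorname{sgn}(l-i),\operatorname{sgn}(j-k)\big)\,b_{ik}b_{kl}b_{lj}$$
for nine constants $q(\cdot,\cdot)$.

Pad $n$ to a power of two. The pairs $(i,l)$ with a given sign form a disjoint union of dyadic squares, at most $n/u$ of each side $u$, and likewise for $(k,j)$. A square $I\times L$ of side $u$ and a square $K\times J$ of side $v$ contribute $B_{IK}B_{KL}B_{LJ}$. Multiply the first two blocks first if $u\le v$, and the last two first otherwise. For any $\tau>\omega$ this takes $O(uv\min(u,v)^{\tau-2})$ flops. Summing over the squares and their sizes gives $O(n^\tau\log^2n)$. ∎

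## 5 Adding more rotations

We now take $\mathfrak g=\mathfrak{so}(n)$ and let every $V_\nu$ be one of the $F_{i,j}$. Planes may recur any number of times and in any order. We refer to $\nu$ as the *time* of the rotation.

The *graph of $B$* has an edge $\{i,j\}$ whenever $b_{ij}\ne0$. We say that $F$ *respects decoupling* if the angle of each rotation in a plane $\{i,j\}$ vanishes whenever $i$ and $j$ lie in different components of this graph. Splittings in the basis $F_{i,j}$ have this property, as do (3.1) and the fourth-order method of Theorem 5. Put
$$s_2=2,\qquad s_3=4,\qquad s_4=6,\qquad s_p=\max\{6,\lceil p(p+2)/8\rceil\}\quad(p\ge5).$$

**Theorem 6.** *For every $p\ge2$ and $\varepsilon>0$ there is $c>0$ with the following property for large $n$. If a product $F$ of at most $(s_p-\varepsilon)d$ plane rotations has order $p$ and respects decoupling, then $\operatorname{cost}F\ge cn^\omega$.*

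The constants $s_2,s_3,s_4$ cannot be increased. The splittings of Strang, of Sornborger and Stewart (1999, Section 5.2) and of Yoshida have at most $2d$, $4d$ and $6d$ factors, and their cost is zero. For order 4 and length at most $sd$, the least exponent of the cost in this class is thus exactly $\omega$ when $2\le s<6$, while at $s=6$ no nonlinear operation is needed. We do not claim that $s_p$ is sharp for $p\ge5$.

**Order conditions along paths.** Suppose that $F$ respects decoupling. Then every monomial in the angle of a rotation in the plane $\{i,j\}$ contains the edges of a path from $i$ to $j$. To see this, set to zero the variables that do not occur in the monomial. In particular $\alpha_\nu^{[1]}=w_\nu b_{ij}$ for a real *weight* $w_\nu$.

For a path $\pi=(i_0,\dots,i_r)$ with distinct vertices, put
$$w(\pi)=\sum_{\nu_1<\dots<\nu_r}w_{\nu_1}\cdots w_{\nu_r},$$
where $\nu_a$ runs over the rotations in the plane $\{i_{a-1},i_a\}$. If the angles were linear, order $p$ would imply
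$$w(\pi)=1/r!,\qquad 1\le r\le p.\tag{5.1}$$
Nonlinear angles can compensate for violations of (5.1). The next lemma shows that cheap angles can compensate for only a few. The one after it shows that a short product must have many.

**Lemma 7.** *Fix $p,S,C$. Consider a sequence of rotation products of order $p$ that respect decoupling, with $n\to\infty$ and $\operatorname{cost}F=o(n^\omega)$. Let $\Gamma$ be a graph each of whose edges is the plane of exactly $S$ rotations, and each of whose vertices belongs to at most $Cn$ rotations. Then, for each $r\le p$, all but $o(n^{r+1})$ paths of $\Gamma$ with $r$ edges satisfy (5.1).*

**Lemma 8.** *Let $p\ge2$ and $1\le S<s_p$. There is an integer $M$ with the following property. If every edge of the complete bipartite graph $K_{M,M}$ is given $S$ times, each with a real weight, and all times are distinct, then some path violates (5.1).*

The proof of Lemma 8 is in the appendix.

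*Proof of Theorem 6.* Otherwise there is a sequence of such products with $\operatorname{cost}F=o(n^\omega)$. At least $\varepsilon d/s_p$ planes are used fewer than $s_p$ times, and order 1 requires every plane to be used. Along a subsequence, therefore, at least $\varepsilon d/s_p^2$ planes are used exactly $S$ times, for a fixed $1\le S<s_p$.

Regard these planes as edges, and delete the vertices that belong to more than $Cn$ rotations. There are at most $s_pn/C$ such vertices. For large fixed $C$ this leaves a graph $\Gamma$ with $\Omega(n^2)$ edges.

By the convexity count of Kővári, Sós and Turán (1954), $\Gamma$ contains $\Omega(n^{2M})$ copies of $K_{M,M}$. A path with $r$ edges lies in $O(n^{2M-r-1})$ copies. By Lemma 7 some copy contains no path violating (5.1), contrary to Lemma 8. ∎

**The cost of violating the conditions.** Lemma 7 is related to matrix multiplication with arbitrary nonzero weights, introduced by Cohn and Umans (2013) and shown by Li (2026) to have exponent $\omega$. We give a direct argument, which loses only a constant factor.

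*Proof of Lemma 7.* The case $r=1$ is the first-order condition, so let $r\ge2$. Take disjoint *layers* $I_0,\dots,I_r\subseteq\{1,\dots,n\}$ of size $m=\lfloor n/(r+1)\rfloor$. By averaging over the choice of layers, it suffices to treat paths with $i_a\in I_a$ for an arbitrary such choice.

Let $X_a=(x_{ik})$ be a matrix of variables indexed by $I_{a-1}\times I_a$. Put $b_{ik}=-b_{ki}=x_{ik}$ when $\{i,k\}\in\Gamma$, and let all other entries of $B$ vanish. Rotations that involve a vertex outside the layers are then trivial.

Orient every rotation between two layers from the lower to the higher. By decoupling, the angle of a rotation from $I_a$ to $I_b$ has no terms of degree below $b-a$. Its *leading part*, of degree $b-a$, is a combination of monomials of ascending paths of $\Gamma$ between its endpoints.

A *chain* is a sequence of such rotations, at increasing times, that leads upwards from $I_0$ to $I_r$. Its value is the product of their leading parts. The degree-$r$ part of $F(B)_{i_0i_r}$ is the sum of the values of the chains from $i_0$ to $i_r$, since all other terms have higher degree.

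For $0\le a<r$, let $G_a$ be the matrix of these sums restricted to chains that stop in each of $I_1,\dots,I_a$. Put $E_a=G_0-G_a$. The monomial of an ascending path $\pi$ of $\Gamma$ has coefficient $1/r!$ in $G_0$, because $F$ has order $p$. Its coefficient in $G_{r-1}$ is $w(\pi)$.

Given $\eta=(i_0,\dots,i_a)\in I_0\times\dots\times I_a$, collect the terms in row $i_0$ of $E_a$ whose paths begin with $\eta$. They equal the monomial of $\eta$ times $y\Phi_\eta$. Here $y$ is row $i_a$ of $X_{a+1}$, and $\Phi_\eta$ is an $m\times m$ matrix that is multilinear in $X_{a+2},\dots,X_r$. If $\eta$ is not a path of $\Gamma$, then $\Phi_\eta=0$. Let $\rho(\eta)$ be the largest rank attained by $\Phi_\eta$. We claim that
$$\text{the mean of }\rho\text{ over }I_0\times\dots\times I_a\text{ is }o(m).\tag{5.2}$$
For $a=r-1$ the matrix $\Phi_\eta$ is diagonal, and its rank counts the extensions of $\eta$ in $\Gamma$ that violate (5.1). So (5.2) implies the lemma.

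We prove (5.2) by induction, starting from $E_0=0$. Suppose that it holds for $a-1$, but that for $a$ the mean is at least $\delta_0m$ along a subsequence. Substitute independent random permutation matrices for $X_1,\dots,X_{a-1}$. They attach to each $i\in I_{a-1}$ a sequence $\eta_i$ ending at $i$. With probability at least $\delta_0/2$, the mean of $\rho(\eta_i,k)$ over $i$ and $k\in I_a$ is at least $\delta_0m/2$. By Markov's inequality and the induction hypothesis, we can fix permutations for which also
$$\sum_i\rho(\eta_i)=o(m^2).\tag{5.3}$$
With $\delta=\delta_0/8$, at least $\delta m$ vertices $k$ are *rich*, meaning that $\rho(\eta_i,k)\ge\delta m$ for at least $\delta m$ values of $i$.

Fix generic $X_{a+2},\dots,X_r$, so that every $\Phi_{ik}:=\Phi_{(\eta_i,k)}$ attains its largest rank. Write $X=X_a$ and $Y=X_{a+1}$, with rows $x_i$ and $y_k$. Then $E_{a-1}$ and $E_a$ are bilinear in $(X,Y)$. Relabelled by $i$, their rows are
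$$x_i\Phi_{\eta_i}(Y)\qquad\text{and}\qquad\sum_kx_{ik}\,y_k\Phi_{ik}$$
respectively. We establish three facts.

*(i) The difference $\Delta=E_a-E_{a-1}$ has rank $o(n^\omega)$.* This difference is the sum over chains that stop in $I_1,\dots,I_{a-1}$ and jump over $I_a$. In such a chain only the jumping rotation depends on $X$ or $Y$. Hence Lemma 1 applies.

*(ii) There are spaces $U,\mathcal Z$, with $\operatorname{codim}U$ and $\dim\mathcal Z$ both $o(m^2)$, such that $E_{a-1}(X,Y)\in\mathcal Z$ whenever $X\in U$.* We use an argument of Flanders (1962). Let $\Phi^*$ have the largest rank in a linear space of matrices, and let $x\Phi^*=0$. Then $x\Phi$ lies in the row space of $\Phi^*$ for every $\Phi$ in the space, since otherwise $\Phi^*+\epsilon\Phi$ would have larger rank for small $\epsilon\ne0$. Apply this to the space $\{\Phi_{\eta_i}(Y)\}$ for each $i$, and use (5.3).

*(iii) Linear maps of the arguments and of the value turn $E_a$ into $h\times h$ matrix multiplication, where $h=\Omega(m)$.* Fix a rich $k$ and consider the indices $i$ with $\rho(\eta_i,k)\ge\delta m$. Let $t_1(i),\dots,t_S(i)$ be the times of the rotations in the plane $\{i,k\}$. Splitting each chain at $k$ gives
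$$\Phi_{ik}=\Psi-\sum_{s=1}^Sf_s(i)\sum_{\nu>t_s(i)}\Psi_\nu .\tag{5.4}$$
Here $\Psi$ comes from $G_0$. The scalar $f_s(i)$ is the total weight of the initial parts of chains that follow $(\eta_i,k)$ and arrive at time $t_s(i)$. The index $\nu$ runs over the rotations leading upwards from $k$. The vector $y_k\Psi_\nu$ is the leading part of $\alpha_\nu$, a linear form in $y_k$, times the fixed row vector that sums the continuations after $\nu$. Thus $\Psi$ and $\Psi_\nu$ do not depend on $i$, and $\operatorname{rank}\Psi_\nu\le1$.

Divide time into $O(1)$ intervals, each containing at most $\delta m/(2S)$ rotations at $k$. By the pigeonhole principle there is a set $J$ of at least $c_1m$ of our indices such that, for each $s$, the times $t_s(i)$, $i\in J$, lie in one interval. The constant $c_1>0$ does not depend on $n$ or $k$.

Let $\mathcal Y$ be the space of vectors $y$ with $y\Psi_\nu=0$ for all $\nu$ in these $S$ intervals. Its codimension is at most $\delta m/2$. By (5.4), for $y\in\mathcal Y$ and $i\in J$ the vector $y\Phi_{ik}$ is a fixed bilinear function of $y$ and
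$$f(i)=(1,f_1(i),\dots,f_S(i)).$$

Put $h=\lfloor m\min\{c_1/(S+1)^2,\delta/2\}\rfloor$. Remove from $J$ a set that indexes a basis of the span of the remaining $f(i)$, and do this $h(S+1)$ times. The spans are nested and nonzero, so $h$ of the removed bases span the same space $H$. Let $i_*$ belong to one of them.

For an $h\times m$ matrix $P$, consider the map $\xi\mapsto\sum_i\xi_i\,Pe_i\otimes f(i)$ on vectors supported on these $h$ bases. It is onto $\mathbb R^h\otimes H$ if $P$ sends the indices of the $j$th basis to $e_j$. Hence it is onto for generic $P$. We can therefore choose column $k$ of $X$, as a linear function of $u\in\mathbb R^h$, so that its image is $u\otimes f(i_*)$. For $y_k\in\mathcal Y$, the contribution of $k$ to $PE_a$ is then $u\,y_k\Phi_{i_*k}$.

The space $\mathcal Y\Phi_{i_*k}$ has dimension at least $\delta m/2$, so a generic $m\times h$ matrix $P'$ maps it onto $\mathbb R^h$. The contribution of $k$ to $PE_aP'$ is thus a general outer product. The same generic $P,P'$ serve for $h$ rich vertices. Setting the other columns of $X$ to zero proves (iii).

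Apply the linear maps of (iii) to the identity $E_a=\Delta+E_{a-1}$. They increase neither the codimension nor the dimension in (ii). Lemma 2(b) gives $\operatorname{rank}\Delta\ge(h/2)^\omega$, which contradicts (i). This proves (5.2). ∎

## A Appendix

We prove Lemma 8. Suppose that $M$ is very large and that (5.1) holds for all paths. We first make the times and weights regular, and then deduce that $S\ge s_p$.

**Regular times.** Order the left vertices $i$ and the right vertices $j$. Let $t_1(i,j)<\dots<t_S(i,j)$ be the times of an edge. Colour each $2\times2$ subgrid by the relative order of its $4S$ times. The product Ramsey theorem (Graham, Rothschild and Spencer 1990) gives, for large $M$, a subgrid of any prescribed size all of whose $2\times2$ subgrids have the same colour.

On this subgrid the comparison of $t_s(i,j)$ with $t_{\tilde s}(\tilde\imath,\tilde\jmath)$ depends only on $s$, $\tilde s$ and the signs of $i-\tilde\imath$ and $j-\tilde\jmath$. Consequently, for $\pi=(v_0,\dots,v_r)$, the number $w(\pi)$ is a multilinear form in the weight vectors of the edges of $\pi$. The form depends only on $r$, the side of $v_0$ and the signs
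$$\sigma_a=\operatorname{sgn}(v_{a+1}-v_{a-1}),\qquad 1\le a<r.$$
All choices of side and signs occur.

**Equal weights.** Put $q=p+1$. Every sequence of $q^R$ nonzero vectors in $\mathbb R^R$ contains $q$ consecutive nonempty segments with the same span. Indeed, cut it into $q$ equal parts. If one part has a smaller span than the whole, repeat within that part, which can happen at most $R-1$ times.

Let $\hat w(i,j)\in\mathbb R^{S+1}$ be the weight vector of an edge with a coordinate 1 appended. Keep $q^{(S+1)^2}$ right vertices and sufficiently many left vertices. Apply the observation to the vectors
$$\phi(i)=\big(\hat w(i,j)\otimes\hat w(i,\tilde\jmath)\big)_{j,\tilde\jmath}.$$
Once the signs and the right vertices of a path are fixed, $w(\pi)-1/r!$ is multilinear in the vectors $\phi$ of its left vertices. Assign these vertices to distinct segments, in an order consistent with the signs. The form vanishes for all choices within the segments, hence on their common span. So every identity remains true when the weights at all left vertices are replaced by those at one vertex $i_*$ of the segments.

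Repeat the argument for the right vertices, using $\hat w(i_*,j)\otimes\hat w(i_*,j)$. We conclude that (5.1) still holds when all edges are given the weight vector of a single edge.

**Blocks.** Transitivity involves only three elements, so our comparison rule defines a linear order of times on the grid $\mathbb Q\times\mathbb Q$. Each $t_s$ is monotone in each coordinate, and the one remaining comparison decides which coordinate dominates. Thus $t_s$ is lexicographic up to reversal and exchange of coordinates, as in Fishburn and Graham (1993).

Link $s$ to $s+1$ if $t_{s+1}(\tilde e)<t_s(e)$ for some edges $e,\tilde e$. Call the maximal linked intervals *blocks*. Different blocks follow one another in time.

Suppose that $s$ is linked to $s+1$ and that $t_s$ is sorted first by increasing $i$. Fix $\tilde e=(\tilde\imath,\tilde\jmath)$. The edges $e=(i,j)$ with $t_s(e)<t_{s+1}(\tilde e)$ form a proper initial segment that contains $\tilde e$, and membership depends only on signs. The segment therefore contains all edges with $i<\tilde\imath$ and none with $i>\tilde\imath$. Inserting intermediate values of $i$ shows that $t_{s+1}$ is also sorted first by increasing $i$, and then that all the times of the block are sorted by $i$.

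By symmetry, every block is either a *left block*, sorted by $i$ in a direction $\lambda=\pm1$, or a *right block*, sorted by $j$.

In a left block, fix $i$ and apply the same argument to $j$. The block splits into successive *runs*, each sorted by $j$ in a direction $\lambda_u=\pm1$. Within a run the times of one edge are adjacent, so we may merge them and add their weights. Let $w_u$ be the resulting weights, and put
$$\theta=\sum_uw_u,\qquad\kappa^L=\lambda\theta^2,\qquad\kappa^R=\sum_u\lambda_uw_u^2.$$
For a right block exchange $L$ and $R$. A block with a single run is *simple*, and has $|\kappa^L|=|\kappa^R|=\theta^2$.

**A formula for the path weights.** Consider a stretch of consecutive edges of a path, all placed in one left block. Two consecutive edges with a common left vertex contribute $\frac12(\theta^2+\sigma\kappa^R)$, where $\sigma$ is the sign at that vertex. An unpaired edge contributes $\theta$. The time constraint at a common right vertex contributes the factor $\frac12(1+\sigma\lambda)$, whichever runs are used. Right blocks are symmetric.

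Blocks with $\theta=\kappa^L=\kappa^R=0$ contribute nothing, and we discard them. Let $b$ blocks remain. Then $S\ge b$, and $S\ge b+1$ if one of them is not simple.

Let $A,K^L,K^R$ be the diagonal $b\times b$ matrices of the numbers $\theta,\kappa^L,\kappa^R$. Let $\Lambda$ be lower triangular, with 1 below the diagonal and $\frac12$ on it. If $A$ is invertible, summing over the placements of the edges in blocks gives
$$w(\pi)=\mathbf 1^TAM_{r-1}A\cdots AM_1A\mathbf 1,\tag{A.1}$$
where $M_a$ is alternately $M^L(\sigma_a)$ and $M^R(\sigma_a)$, starting with either, and
$$M^{L}(\sigma)=\Lambda+\tfrac12\sigma K^{L}A^{-2},\qquad M^{R}(\sigma)=\Lambda+\tfrac12\sigma K^{R}A^{-2}.$$

To allow $\theta=0$, write $A=A_LA_R$. Here $A_L$ carries $\theta$ on left blocks and 1 on right blocks, and $A_R$ does the opposite. The matrices
$$P_L(\sigma)=A_LM^R(\sigma)A_L,\qquad P_R(\sigma)=A_RM^L(\sigma)A_R$$
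have entries polynomial in the weights. Formula (A.1) is an alternating product of $P_L$ and $P_R$, closed by $A_R\mathbf 1$ next to a $P_L$ and by $A_L\mathbf 1$ next to a $P_R$. In this form it holds for all weights, by continuity. It is affine in each $\sigma_a$. Hence for $r\le p$ it equals $1/r!$ for all *real* $\sigma_a$.

**A dimension count.** The next lemma is a variant of the Hankel-rank argument of linear realization theory.

**Lemma 9.** *Let $\mu\in\{1,2\}$, let $T_1,T_2,\dots$ be invertible $b\times b$ matrices, and let $f_l,g_i\in\mathbb R^b$ for $i,l\ge0$. Suppose that*

- *$g_i^Tf_l=1/(i+l+1)!$ whenever $i+l<p$;*
- *$g_i^TT_{k+1}\cdots T_jf_l=0$ whenever $0\le k<j$ and $i+l+\mu(j-k)<p$.*

*Then $b\ge\lfloor(p+1)^2/4\rfloor/\mu$.*

*Proof.* The numbers $1+\min(u,p-1-u)$, $0\le u<p$, have sum $\lfloor(p+1)^2/4\rfloor$. Choose a residue class $u=u_0+\mu k$ that carries at least $1/\mu$ of this sum, and put $d_k=\min(u,p-1-u)$. Then $d_k+d_j+\mu(j-k)<p$ for $k\le j$.

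Pair the rows $g_i^T(T_1\cdots T_k)^{-1}$, $i\le d_k$, with the columns $T_1\cdots T_jf_l$, $l\le d_j$. The resulting matrix is block triangular, with diagonal blocks $(1/(i+l+1)!)_{0\le i,l\le d_k}$. These blocks are nonsingular: after column $l$ is multiplied by $(d_k+l+1)!$, row $i$ is a polynomial in $l$ of degree $d_k-i$. Hence $b\ge\sum_k(d_k+1)$. ∎

Take every $T_k$ equal to
$$T=P_L(\sigma)P_R(\tilde\sigma)-P_L(0)P_R(0).$$
This matrix is triangular. Its diagonal entry on a left block is $\frac14\big((\theta^2+\sigma\kappa^R)(1+\tilde\sigma\lambda)-\theta^2\big)$, a nonzero polynomial in $\sigma,\tilde\sigma$, and similarly on a right block. So $T$ is invertible for generic $\sigma,\tilde\sigma$.

Let $f_l$ be the alternating product $P_L(0)P_R(0)\cdots$ with $l$ factors, closed on the right. Let $g_i^T$ be the product $\cdots P_L(0)P_R(0)$ with $i$ factors, closed on the left. In particular $f_0=A_L\mathbf 1$ and $g_0=A_R\mathbf 1$. If $k\ge1$ and $i+l+2k<p$, then $g_i^TT^kf_l$ expands into $2^k$ equal products whose signs cancel. Lemma 9 with $\mu=2$ gives
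$$S\ge b\ge p(p+2)/8.$$
It remains to prove that $S\ge2,4,6$ for $p=2,3,4$. The last of these bounds then also holds for $p\ge5$.

**Orders two, three and four.** Suppose first that all blocks are simple, so that $A,K^L,K^R$ are invertible. Take $f_l=(\Lambda A)^l\mathbf 1$ and $g_i^T=\mathbf 1^TA(\Lambda A)^i$, and let $T_k$ be alternately $K^LA^{-1}$ and $K^RA^{-1}$. Comparing coefficients of the $\sigma_a$ in (A.1) verifies the hypotheses of Lemma 9 with $\mu=1$. This gives $S\ge2,4,6$, as required.

Now suppose that some block is not simple, so that $S\ge b+1$. This settles $p=2$. Let $c=\Lambda A\mathbf 1$, that is, $c_g=\theta_1+\dots+\theta_{g-1}+\frac12\theta_g$. For $p\ge3$, (A.1) with all $\sigma_a=0$ gives
$$\sum\theta_g=1,\qquad\sum\theta_gc_g=\tfrac12,\qquad\sum\theta_gc_g^2=\tfrac13.\tag{A.2}$$
The sum $\sum(\theta_gc_g^2+\frac1{12}\theta_g^3)$ telescopes to $\frac13$. We obtain the condition $\sum\theta_g^3=0$, familiar from composition methods. Together with $\sum\theta_g=1$, it forces at least three of the $\theta_g$ to be nonzero. Hence $S\ge4$, which settles $p=3$.

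Finally let $p=4$ and suppose that $S\le5$, so that $b$ is 3 or 4. If $b=4$, exactly one block is not simple. By symmetry we may take it to be a left block, and then $|\kappa^L_g|=\theta_g^2$ for every $g$. The terms of (A.1) that contain a single $\sigma_a$ give
$$\sum\kappa_g=\sum\kappa_gc_g=\sum\kappa_gc_g^2=0\qquad\text{for }\kappa=\kappa^L\text{ and }\kappa=\kappa^R.\tag{A.3}$$

Suppose that exactly three of the $\theta_g$ are nonzero, and call them $x,y,z$ in order. One of $\kappa^L,\kappa^R$ is then nonzero and supported on these three blocks. Their values of $c$ differ by $\frac12(x+y)$, $\frac12(y+z)$ and $\frac12(1+y)$. If any of these differences vanished, $x+y+z=1$ would give $x^3+y^3+z^3\ge1$. So the three values are distinct, and (A.3) is a nonsingular Vandermonde system with a nonzero solution. This is impossible.

In the remaining case $b=4$, and both $A$ and $K^L$ are invertible. Put $\zeta=K^RA^{-1}\mathbf 1$, which is nonzero on the simple blocks. By (A.3), $\zeta$ is orthogonal to $\mathbf 1$ and $c$ for the form $u^TAv$. By (A.2), the Gram matrix of $\mathbf 1$ and $c$ for this form is nonsingular. Hence $\mathbf 1,c,\zeta$ are linearly independent.

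The terms of (A.1) that contain two or three consecutive $\sigma_a$ give
$$\mathbf 1^TK^L\zeta=(\mathbf 1-c)^TK^L\zeta=\zeta^TK^L\zeta=0.$$
Together with (A.3), this says that the nondegenerate form $u^TK^Lv$ on $\mathbb R^4$ vanishes identically on a three-dimensional subspace. This is impossible, and Lemma 8 is proved. ∎
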